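# A Masked Likelihood Approach to Singular Distributions: Minimax Rates for Deep Generative Models of Any Width under Non-Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the distribution of a composite generator from $n$ noisy observations in $\mathbb R^D$. Chae, Kim, Kim and Lin (2023) obtained the Wasserstein rate $n^{-\beta_*/(2\beta_*+2t_*)}+\sigma_*$, up to logarithms, for a sieve maximum likelihood estimator. Their bound needs a positive reach and fixed dimensions, and it is informative only if the noise level $\sigma_*$ vanishes. We perturb the data by random masks of all sizes. With error measured per coordinate and latent dimension $d$, the resulting estimator attains $\sqrt d\,n^{-\beta_*/(2\beta_*+t_*)}(\log n)^3+\sigma_*\sqrt{d\log n/D}$. The constant does not depend on $d$, $D$ or the hidden widths. No reach is assumed, and the estimator adapts to the composite structure and the noise level. For fixed $d\ge t_*$ and fixed $\sigma_*>0$, the rate is minimax up to logarithms for every $D$. A variant handles conditionally independent noise of unknown distribution.

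## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of the $D$-dimensional vector
$$X=f_*(Z)+\sigma_*\epsilon .$$
The latent variable $Z$ has a known distribution $P_Z$ on $[0,1]^d$, and $\epsilon\sim\mathcal N(0,I_D)$ is independent of $Z$. The generator $f_*$ and the noise level $\sigma_*$ are unknown. The target is the distribution $Q_*$ of $f_*(Z)$, which is typically singular.

Chae et al. (2023) studied generators that are compositions of smooth functions, with intrinsic dimension $t_*$ and smoothness $\beta_*$. Their main result, Theorem 9, concerns a sieve maximum likelihood estimator (MLE) computed after adding Gaussian noise to the data. If the support of $Q_*$ has positive reach, then with high probability
$$W_1(\hat Q,Q_*)\lesssim n^{-\frac{\beta_*}{2(\beta_*+t_*)}}(\log n)^{3/2}+\sigma_*\sqrt{\log n}.\tag{1.1}$$
The constant depends on $d$, $D$, the hidden widths and the reach, and the tuning depends on the unknown structure. For fixed $\sigma_*>0$ the bound does not tend to zero. In a fixed dimension, Gaussian deconvolution is indeed logarithmically slow.

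We show that a large ambient dimension removes this obstacle. Write $\overline W=W_1/\sqrt D$, so that transport cost is a root mean square error per coordinate. Our main result, Theorem 4, gives a likelihood estimator such that, with probability at least $1-1/n$,
$$\overline W(\hat Q,Q_*)\le C\sqrt{D\wedge d\log n}\,\Big\{n^{-\frac{\beta_*}{2\beta_*+t_*}}(\log n)^{5/2}+\frac{\sigma_*}{\sqrt D}\Big\}.\tag{1.2}$$
This improves (1.1) in four ways.

1. For fixed $D$, both terms are of smaller order, and the reach condition is gone.
2. The constant is free of $d$, $D$ and all hidden widths. Every coordinate may be a different composite function, and $D$ may be arbitrarily large compared with $n$.
3. The noise need not vanish. For fixed $d$ and $\sigma_*>0$, the rate is $n^{-\beta_*/(2\beta_*+t_*)}+D^{-1/2}$ up to logarithms, and we prove a matching lower bound. For $D\ge n$ this is the rate of regression with observed latent variables.
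4. The estimator uses neither the composite structure nor $\sigma_*$.

The usual route through the density of $X$ is closed here. When $D\gg n$, that density cannot be estimated in Hellinger distance even if $f_*$ is constant. We work instead with $m$ randomly chosen coordinates. Their joint density has complexity proportional to $m$, and they locate the whole vector $f_*(Z)$ with squared error about $d\log n/m$. The two factors of $m$ cancel at every mask size. Chaining over $m=1,2,4,\dots$ therefore leaves the complexity of a single coordinate.

Section 2 defines the model and Section 3 gives the upper bounds. Section 4 gives the lower bounds, Section 5 discusses what remains open, and Appendix A contains the proofs.

### 1.1 Related Work

For composite generators in fixed dimensions, Chae (2022) obtained the rate $n^{-\beta_*/(2\beta_*+t_*)}+\sigma_*$ with a GAN type estimator. For a single $\beta$-smooth generator without noise, Stéphanovitch et al. (2024) attained the minimax rate $n^{-\beta/(2\beta+d-2)}\vee n^{-1/2}$. Both rates hold up to logarithms. Martinez et al. (2026) extended (1.1) to stratified supports. None of these bounds gives consistency for $Q_*$ at a fixed noise level.

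Several papers let $D$ grow. Azangulov et al. (2024) treat diffusion models for noiseless data on a regular manifold. Yakovlev and Puchkin (2025) allow noise and arbitrary smooth generators. They estimate the noisy distribution, with bounds polynomial in $D$ and exponents depending on $d$. Doss et al. (2023) use projections to estimate mixing distributions with a fixed number of atoms.

The benefit of many coordinates is familiar in factor analysis and graphon estimation (Gao et al., 2015). Chakraborty and Dunson (2026) obtain oracle rates for the latent density of a linear factor model. Feng (2023) recovers the vectors $f_*(Z_i)$ in a nonlinear factor model under an informativeness condition. Recovering these vectors is not enough for (1.2), since their empirical distribution has Wasserstein error of order $n^{-1/d}$ in general.

Our construction draws on several existing ideas. The criterion is a composite likelihood (Lindsay, 1988). Random masks were used for training by Uria et al. (2014), and multiple noise levels by Song and Ermon (2019). That a few random coordinates nearly determine a vector of low entropy is the principle behind pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012). Oko et al. (2023) bound a Wasserstein distance by summing over noise levels. Our treatment of the penalty follows Barron and Cover (1991). The new ingredient is the inversion inequality of Theorem 3, together with a likelihood weighted to match it.

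### 1.2 Notations and Definitions

For $x\in\mathbb R^D$, let $|x|_p$ be the $\ell^p$-norm and $\|x\|=|x|_2/\sqrt D$. Thus $|x|_1/D\le\|x\|\le|x|_\infty$, and $\overline W$ is the first Wasserstein distance for $\|\cdot\|$. For densities, $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$, and $\phi=\phi_I$. We write $Q_f$ for the distribution of $f(Z)$, and set $P_{f,\sigma}=Q_f*\mathcal N(0,\sigma^2I_D)$ and $P_*=P_{f_*,\sigma_*}$.

Throughout, $n\ge3$, $d\le n$ and $D\ge1$. The generator $f_*$ is a measurable map into $[-K,K]^D$ and $\sigma_*\in[0,\sigma_{\max}]$, where $K\ge1$ and $\sigma_{\max}$ are known. Constants $C$ and $c$ may change from line to line. They may depend on $K$, $\sigma_{\max}$, the penalty constant $\lambda$ and the structure $(q,\mathbf t,\boldsymbol\beta)$ defined below. Unless stated otherwise, they do not depend on $n$, $d$, $D$, $\sigma_*$, $P_Z$ or any width.

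## 2 Deep Generative Models

For integers $L,s\ge1$, let $\mathcal F_0(L,s)$ consist of the ReLU networks $g:[0,1]^d\to[-K,K]$ of the form
$$g(z)=T_L\rho_{v_L}T_{L-1}\cdots\rho_{v_1}T_0z,\qquad \rho_v(x)=(x-v)_+ ,$$
with hidden widths $n$ and at most $s$ nonzero parameters, all in $[-1,1]$. Let $\operatorname{size}(g)$ be the least value of $Ls$ such that $g\in\mathcal F_0(L,s)$.

By Lemma 5 of Schmidt-Hieber (2020), $\mathcal F_0(L,s)$ has an $\eta$-net in the supremum norm whose log-cardinality is at most
$$(s+1)\log\{2\eta^{-1}(L+1)V^2\},\qquad V=2(d+1)(n+1)^L.\tag{2.1}$$

Let $[z]=\lfloor nz\rfloor/n$, taken coordinatewise. Our sieve $\mathcal F$ consists of the generators
$$f(z)=\big(g_1([z]),\dots,g_D([z])\big),\qquad g_l\in\bigcup_{L,s}\mathcal F_0(L,s).$$
We identify $f$ with the tuple $(g_l)$ and put $\operatorname{size}(f)=D^{-1}\sum_l\operatorname{size}(g_l)$. Because the input is rounded, $Q_f$ has at most $(n+1)^d$ atoms.

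## 3 Convergence Rate of a Masked Sieve MLE

We first bound Hellinger distances between masked distributions, and then convert them into a Wasserstein bound. For an arbitrary $f_*$, the results are expressed through
$$r_n^2=\inf_{f\in\mathcal F}\Big\{\Delta^2(f)+\operatorname{size}(f)\frac{\log n}{n}\Big\},\qquad \Delta^2(f)=\frac1D\sum_{l=1}^D\|f_l-f_{*l}\|_\infty^2 .$$
This is the average, over coordinates, of the usual trade-off for one scalar regression. Note that $r_n^2\ge\log n/n$.

### 3.1 Assumption on the True Distribution

Fix $q\ge0$, positive integers $\mathbf t=(t_0,\dots,t_q)$ and positive reals $\boldsymbol\beta=(\beta_0,\dots,\beta_q)$. Let $\mathcal G$ be the class of scalar functions $g_q\circ\cdots\circ g_0$ on $[0,1]^d$ with the following properties:

- $g_j$ maps $[0,1]^{d_j}$ into $[0,1]^{d_{j+1}}$ for $j<q$, and $g_q$ is real-valued. Here $d_0=d$, and the other widths are arbitrary.
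- Each component of $g_j$ depends on at most $t_j$ arguments and has $\beta_j$-Hölder norm at most $K$.

Put $\tilde\beta_j=\beta_j\prod_{i>j}(\beta_i\wedge1)$, let $j_*$ maximize $t_j/\tilde\beta_j$, and define
$$\beta_*=\tilde\beta_{j_*},\qquad t_*=t_{j_*},\qquad \gamma=t_*/\beta_*,\qquad\alpha=\prod_{j=0}^q(\beta_j\wedge1).$$

Our structural assumption is that every coordinate of $f_*$ lies in $\mathcal G$, written $f_*\in\mathcal G^D$. Compositions can be run in parallel, so $\mathcal G^D$ is the union over all hidden widths of the classes of Chae et al. (2023). We have rescaled their intermediate domains to unit cubes, which only changes $K$.

**Lemma 1.** *There is a constant $C_1\ge1$ with the following property. If $f_*\in\mathcal G^D$, $1/n\le\delta\le1/2$ and $C_1\delta^{-\gamma}\le n$, then some $f\in\mathcal F$ satisfies $\Delta(f)\le C_1\delta$ and $\operatorname{size}(f)\le C_1\delta^{-\gamma}(\log n)^2$.*

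### 3.2 Data Perturbation and the Estimator

Let $l_1,\dots,l_D$ be a uniformly random permutation of $1,\dots,D$, extended periodically by $l_{i+D}=l_i$. The *mask of size $m$* is the random matrix $A_m$ given by
$$A_mx=(x_{l_1},\dots,x_{l_m}).$$
We perturb $X$ into $A_mX+\xi$, where $\xi\sim\mathcal N(0,I_m)$ is independent of everything else. For $m<D$ this hides all but $m$ coordinates. When $m$ is a multiple of $D$, it is equivalent to the perturbation of Chae et al. (2023) with variance $D/m$.

Given $A_m=A$, the perturbed observation has model density
$$p^A_{f,\sigma}(u)=\int\phi_{I+\sigma^2AA^T}\big(u-Af(z)\big)\,dP_Z(z).$$
Its log-likelihood, averaged over the artificial randomness, is
$$\ell_m(f,\sigma)=\frac1n\sum_{i=1}^n\mathbb E_{A_m,\xi}\log p^{A_m}_{f,\sigma}(A_mX_i+\xi).$$

Let $\mathcal M=\{1,2,4,\dots\}\cap[1,n]$ and $J=|\mathcal M|\le3\log n$. A *masked sieve MLE* is a measurable $(\hat f,\hat\sigma)$ that comes within $1/n$ of maximizing
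$$\sum_{m\in\mathcal M}\frac{\ell_m(f,\sigma)}m-\lambda\frac{J\log n}{n}\operatorname{size}(f)-\frac{\sigma^2}{JD}\tag{3.1}$$
over $\mathcal F\times[0,\sigma_{\max}]$. Here $\lambda$ is a sufficiently large absolute constant. We write $\hat Q=Q_{\hat f}$ and $\hat P=P_{\hat f,\hat\sigma}$.

### 3.3 Hellinger Convergence Rate of the Masked Distributions

For distributions $P,P'$ on $\mathbb R^D$, let $H_m(P,P')$ be the Hellinger distance between the two laws of $(A_m,A_mX+\xi)$ under $X\sim P$ and $X\sim P'$. In particular,
$$H_m^2(P_{f,\sigma},P_*)=\mathbb E_{A_m}\,d_H^2\big(p^{A_m}_{f,\sigma},p^{A_m}_{f_*,\sigma_*}\big).$$

**Theorem 2.** *With probability at least $1-1/n$,*
$$\sum_{m\in\mathcal M}\frac{H_m^2(\hat P,P_*)}m+\frac{\hat\sigma^2}{JD}\le C\Big(Jr_n^2+\frac{\sigma_*^2}{JD}\Big).\tag{3.2}$$

For large $m$, this does not force $H_m$ to be small. The next result shows that the weighted sum is all that is needed.

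### 3.4 Wasserstein Convergence Rate

The following inequality replaces Theorem 7 of Chae et al. (2023). It imposes no geometric condition, and the two noise levels may differ.

**Theorem 3.** *Let $Q$ and $Q'$ be supported on a set of $N$ points in $[-K,K]^D$. Let $P=Q*\mathcal N(0,\sigma^2I_D)$ and $P'=Q'*\mathcal N(0,\sigma'^2I_D)$, where $\sigma,\sigma'\in[0,\sigma_{\max}]$. Then*
$$\overline W(Q,Q')\le C\sqrt{D\wedge\log(eN)}\,\Big\{\sum_{m\in\mathcal M}\frac{H_m(P,P')}{\sqrt m}+\frac1{\sqrt n}+\frac{\sigma\vee\sigma'}{\sqrt D}\Big\}.$$

Theorems 2 and 3 lead to the main result.

**Theorem 4.** *With probability at least $1-1/n$, a masked sieve MLE satisfies*
$$\overline W(\hat Q,Q_*)\le C\sqrt{D\wedge d\log n}\,\Big\{r_n\log n+\frac{\sigma_*}{\sqrt D}\Big\}.\tag{3.3}$$
*If $f_*\in\mathcal G^D$, then $r_n\le Cn^{-\beta_*/(2\beta_*+t_*)}(\log n)^{3/2}$, so (1.2) holds. The same bounds hold for $\mathbb E\overline W(\hat Q,Q_*)$.*

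Criterion (3.1) does not involve $(q,\mathbf t,\boldsymbol\beta)$ or $\sigma_*$. One estimator therefore attains (1.2) for all structures and all noise levels in $[0,\sigma_{\max}]$.

### 3.5 Small Noise in a Fixed Dimension

When $D$ is fixed and the noise is very small, a different tuning of the same criterion gives a faster rate.

**Theorem 5.** *Let $f_*\in\mathcal G^D$. Choose $\bar d\ge2\vee(d/\alpha)$ with $\bar d>\gamma$, and put*
$$a=\frac{\beta_*}{2\beta_*+t_*-2t_*/\bar d}.$$
*Define $\hat Q$ by (3.1) with $\lambda=0$, under the constraint $\operatorname{size}(f)\le C_1n^{a\gamma}(\log n)^2$. Then*
$$\mathbb E\overline W(\hat Q,Q_*)\le C\big\{n^{-a}(\log n)^{5/2}+\sigma_*\big\},$$
*where $C$ may also depend on $d$, $\bar d$ and $D$.*

This exponent exceeds the GAN exponent of Chae (2022). For $q=0$, $t_0=d\ge2$ and $\beta_0=\beta>1$, the choice $\bar d=d$ gives $\beta/(2\beta+d-2)$. Thus a likelihood estimator also reaches the minimax exponent of Stéphanovitch et al. (2024).

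### 3.6 Noise of Unknown Distribution

In this subsection only, we drop the Gaussian model. Assume that the coordinates $X^{(1)},\dots,X^{(D)}$ of $X$ are independent given $Z$. Assume also that, for a known $B\ge K$,
$$\mathbb E[X^{(l)}\mid Z]=f_{*l}(Z),\qquad \mathbb E\big[(|X^{(l)}|-B)_+\mid Z\big]\le1/n.\tag{3.4}$$
The noise distribution is otherwise unknown, and it may change with $l$ and with $Z$. A constant $B$ works for bounded data. Under uniformly sub-exponential conditional tails, as for Poisson counts, one can take $B\asymp\log n$.

We replace the Gaussian perturbation by random binarization, a device long used in training generative models (see Burda et al., 2016). Given $X$, draw independent $U_l\in\{-2B,2B\}$ whose means are the values $X^{(l)}$ clipped to $[-B,B]$. For $m\le D$, model $A_mU$ by
$$p_f^{A_m}(u)=\int\prod_{i=1}^m\frac12\Big(1+\frac{u_if_{l_i}(z)}{4B^2}\Big)\,dP_Z(z).\tag{3.5}$$
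Define $\ell_m(f)$ by averaging $\log p_f^{A_m}(A_mU)$ over the sample, the mask and the binarization. Use (3.1) without its last term, with $\mathcal M=\{1,2,4,\dots\}\cap[1,n\wedge D]$.

**Theorem 6.** *Under (3.4), with probability at least $1-1/n$,*
$$\overline W(\hat Q,Q_*)\le CB\sqrt{d\log n}\,\big\{r_n\log n+D^{-1/2}\big\}.$$

## 4 Minimax Lower Bounds

We return to Gaussian noise. Let $P_Z$ be uniform on $[0,1]^d$, let $\sigma_*>0$, and put
$$\mathcal R_n=\inf_{\tilde Q}\sup_{f_*\in\mathcal G^D}\mathbb E\overline W(\tilde Q,Q_*).$$
The infimum is over all estimators, including those that know $\sigma_*$ and the structure.

**Theorem 7.** *Suppose that $t_*\le d$ and that $K$ exceeds a constant depending only on $(q,\mathbf t,\boldsymbol\beta)$.*

*(i) If $D\ge C\log(2+n/\sigma_*^2)$, then $\mathcal R_n\ge c\,(\sigma_*^2/n)^{\beta_*/(2\beta_*+t_*)}$.*

*(ii) For every $D$, $\mathcal R_n\ge c\,(\log n)^{-\lceil\beta_0\rceil-2}\,\sigma_*/\sqrt D$.*

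*(iii) Let $\kappa>0$. If $D\ge d\lceil\log n\rceil$ and $\sigma_*^2d/D\le n^{-\kappa}$, then $\mathcal R_n\ge c_\kappa\,\sigma_*\sqrt{d\log n/D}$.*

**Corollary 8.** *Under the assumptions of Theorem 7, the following hold both for $\mathcal R_n$ and for the maximal risk of the masked sieve MLE over $\mathcal G^D$.*

*(a) For fixed $d$ and $\sigma_*$, the risk is $n^{-\beta_*/(2\beta_*+t_*)}+D^{-1/2}$ up to powers of $\log n$, uniformly in $D\ge1$.*

*(b) If the conditions of (iii) hold and $D\le\sigma_*^2n^{2\beta_*/(2\beta_*+t_*)}(\log n)^{-5}$, the risk is $\sigma_*\sqrt{d\log n/D}$ up to constants.*

The upper bounds come from Theorem 4. For (a), combine (i) and (ii). When the condition of (i) fails, $D\lesssim\log n$ and (ii) alone suffices. For (b), the second term of (1.2) dominates and matches (iii).

## 5 Discussion

A fixed noise level is compatible with polynomial rates as soon as $D$ grows polynomially in $n$. The exponent is then governed by the complexity of one coordinate, however many different coordinates there are.

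Three questions remain open. The factor $\sqrt d$ in the first term of (1.2) is not matched by our lower bounds. When $\sigma_*\to0$, that term need not be optimal, as Theorem 5 shows, and we have not determined the minimax rate over $\mathcal G^D$ jointly for vanishing noise and growing $D$. Finally, like (1.1), our results concern a near-maximizer of a non-concave criterion. We make no claim about the cost of computing it.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $g\in\mathcal G$. At most $t_j\cdots t_q$ inputs of $g_j$ influence the value of $g$. After deleting the other units, all widths, including the input dimension, are bounded in terms of $\mathbf t$.

Lemma 5 of Chae et al. (2023), which comes from the proof of Theorem 1 in Schmidt-Hieber (2020), now applies with scalar output. It gives a network bounded by $K$ and uniformly within $\delta$ of $g$. The network has depth at most $C\log\delta^{-1}$, widths at most $C\delta^{-\gamma}$, and at most $C\delta^{-\gamma}\log\delta^{-1}$ nonzero parameters, all in $[-1,1]$. Pad its widths to $n$ with zeros. Its size is at most $C\delta^{-\gamma}(\log n)^2$.

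Composing the moduli of continuity of the layers gives
$$|g(z)-g(z')|\le C|z-z'|_\infty^\alpha.\tag{A.1}$$
Rounding the input therefore adds an error of at most $Cn^{-\alpha}$. If $\alpha<1$, the first index $j$ with $\beta_j<1$ has $\tilde\beta_j=\alpha$, so $\gamma\ge1/\alpha$. In all cases $n^{-\alpha}\le n^{-1}\vee n^{-1/\gamma}\le\delta$. Apply this construction to every coordinate of $f_*$. ∎

### A.2 Proof of Theorem 2

We begin with a lemma for a general perturbation with conditional density $k(u\mid x)$. Put
$$p_*=\mathbb E\,k(\cdot\mid X),\qquad p_n=\frac1n\sum_ik(\cdot\mid X_i),\qquad \Lambda(p)=\int p_n\log\frac p{p_*}.$$
All densities to which it is applied are Gaussian mixtures with bounded means, or positive mass functions on a finite set. Hence $\Lambda(p)$ is finite.

**Lemma 9.**

*(a) Let $\bar p_j$ be countably many fixed densities, and let $\sum_je^{-w_j}\le1$. There is a random variable $R$ with $\mathbb Ee^R\le1$ such that, for all $j$ and all densities $p\le e^{1/n}\bar p_j$,*
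$$\Lambda(p)+\tfrac12d_H^2(p,p_*)\le2(w_j+1+R)/n.$$

*(b) For a fixed density $p_0$, we have $-\Lambda(p_0)=\log\int p_*^2/p_0+R'/n$ with $\mathbb Ee^{R'}\le1$. Also, $d_H^2(p_0,p_*)\le\log\int p_*^2/p_0$.*

*(c) For every density $p$, we have $\Lambda(p)+\frac12d_H^2(p,p_*)\le2\chi^2$, where $\chi^2=\int(p_n-p_*)^2/p_*$.*

*Proof.* (a) Jensen's inequality for each $k(\cdot\mid X_i)$, together with independence, gives
$$\mathbb Ee^{n\Lambda(\bar p_j)/2}\le\Big(\int\sqrt{\bar p_jp_*}\Big)^n\le e^{-nd_H^2(\bar p_j,p_*)/2}.$$
So we may take
$$R=\log\sum_j\exp\Big[-w_j+\frac n2\big\{\Lambda(\bar p_j)+d_H^2(\bar p_j,p_*)\big\}\Big].$$
If $p\le e^{1/n}\bar p_j$, then $\Lambda(p)\le\Lambda(\bar p_j)+1/n$ and $d_H^2(p,\bar p_j)\le2-2e^{-1/(2n)}\le1/n$. Hence $\frac12d_H^2(p,p_*)\le d_H^2(\bar p_j,p_*)+1/n$, and the claim follows.

(b) In the same way, $\mathbb Ee^{-n\Lambda(p_0)}\le(\int p_*^2/p_0)^n$. Moreover, $d_H^2(p_0,p_*)\le\int p_*\log(p_*/p_0)\le\log\int p_*^2/p_0$.

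(c) Write $h=d_H(p,p_*)$. Since $\log x\le2(\sqrt x-1)$,
$$\Lambda(p)\le-h^2+2\int(\sqrt p-\sqrt{p_*})\frac{p_n-p_*}{\sqrt{p_*}}\le-h^2+2h\chi\le-\tfrac12h^2+2\chi^2.\qquad∎$$

By convexity, the property $\mathbb Ee^R\le1$ is preserved under weighted averages with nonrandom weights. Write $\Lambda_m(f,\sigma)=\ell_m(f,\sigma)-\ell_m(f_*,\sigma_*)$.

*Step 1: upper brackets.* Let $\eta=n^{-3}/2$, and let $\mathcal V_{L,s}$ be the $\eta$-net in (2.1), clipped to $[-K,K]$. Since $d\le n$, there is an absolute constant $C_0$ such that
$$\log|\mathcal V_{L,s}|+2Ls\le C_0Ls\log n.$$
Give each element of $\mathcal V_{L,s}$ the weight $w=C_0Ls\log n$. The sum of $e^{-w}$ over all the nets is at most $\sum_{L,s}e^{-2Ls}\le1$. Let $\mathcal S$ be the set of multiples of $\eta$ in $[0,\sigma_{\max}^2+1]$.

Fix $m\in\mathcal M$ and a value $A$ of $A_m$, and let $\mathcal I$ be the set of coordinates that $A$ reads. Given $(f,\sigma)$, replace each network $g_l$, $l\in\mathcal I$, by a net element within $\eta$ that has weight $C_0\operatorname{size}(g_l)\log n$. This changes $\mu=Af(z)$ into a vector $\mu'$. Round $\sigma^2$ up to $v\in\mathcal S$. Put $\Sigma=I+\sigma^2AA^T$, $\Sigma'=I+vAA^T$ and $\theta=1/(2n^2)$. Since $AA^T\preceq mI$ and $m\le n$,
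$$|\mu-\mu'|_2\le\theta,\qquad I\preceq\Sigma\preceq\Sigma'\preceq(1+\theta)\Sigma.$$
Consequently,
$$(u-\mu')^T\Sigma'^{-1}(u-\mu')\le(1+\theta)\big\{(u-\mu)^T\Sigma^{-1}(u-\mu)+\theta\big\},$$
and therefore
$$\phi_\Sigma(u-\mu)\le(1+\theta)^me^{\theta/2}\phi_{(1+\theta)\Sigma'}(u-\mu')\le e^{1/n}\phi_{(1+\theta)\Sigma'}(u-\mu').$$

Integrating over $z$ shows that $p^A_{f,\sigma}\le e^{1/n}\bar p$, where $\bar p$ belongs to a fixed countable family of densities. The family satisfies the condition of Lemma 9(a) with weights
$$w=C_0\log n\sum_{l\in\mathcal I}\operatorname{size}(g_l)+\log|\mathcal S|.\tag{A.2}$$

*Step 2: averaging over masks.* Each coordinate lies in $\mathcal I$ with probability at most $m/D$. The mean of (A.2) over $A$ is thus at most $C_0m\operatorname{size}(f)\log n+C\log n$.

Apply Lemma 9(a) for each $A$, average over $A$, divide by $m$ and sum. Using $\sum_m1/m\le2$, we obtain, simultaneously for all $(f,\sigma)$,
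$$\sum_m\frac{\Lambda_m(f,\sigma)+\frac12H_m^2(P_{f,\sigma},P_*)}m\le2C_0\frac{J\log n}n\operatorname{size}(f)+\frac{C\log n+4(R_1)_+}n,\tag{A.3}$$
where $\mathbb Ee^{R_1}\le1$.

*Step 3: a comparison point.* Fix $f_0\in\mathcal F$. The map $(x,y)\mapsto x^2/y$ is jointly convex. Also, for $\Sigma\succeq I$,
$$\int\frac{\phi_\Sigma(u-\mu)^2}{\phi_\Sigma(u-\mu')}\,du=e^{(\mu-\mu')^T\Sigma^{-1}(\mu-\mu')}\le e^{|\mu-\mu'|_2^2}.\tag{A.4}$$
Together these facts give
$$\log\int\frac{(p^A_{f_*,\sigma_*})^2}{p^A_{f_0,\sigma_*}}\le\sum_{i=1}^m\|f_{0l_i}-f_{*l_i}\|_\infty^2.\tag{A.5}$$
The right side has mean $m\Delta^2(f_0)$ over $A$. Lemma 9(b) now yields
$$-\sum_m\frac{\Lambda_m(f_0,\sigma_*)}m\le J\Delta^2(f_0)+\frac{2(R_2)_+}n,\qquad H_m^2(P_{f_0,\sigma_*},P_*)\le m\Delta^2(f_0),\tag{A.6}$$
where $\mathbb Ee^{R_2}\le1$.

*Step 4: conclusion.* Take $\lambda\ge2C_0$, and choose $f_0$ with $\Delta^2(f_0)+\operatorname{size}(f_0)\log n/n\le2r_n^2$. By Markov's inequality, $R_1\vee R_2\le\log(2n)$ with probability at least $1-1/n$.

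On this event, compare (3.1) at $(\hat f,\hat\sigma)$ and at $(f_0,\sigma_*)$, and use (A.3) and (A.6). The penalty on $\hat f$ absorbs the first term on the right of (A.3). What remains is
$$\frac12\sum_m\frac{H_m^2(\hat P,P_*)}m+\frac{\hat\sigma^2}{JD}\le J\Delta^2(f_0)+\lambda\frac{J\log n}n\operatorname{size}(f_0)+\frac{\sigma_*^2}{JD}+\frac{C\log n}n.$$
This implies (3.2). ∎

### A.3 Proof of Theorem 3

The first lemma says that a few random coordinates locate a point of a finite set.

**Lemma 10.** *Let $\mathcal C\subset[-K,K]^D$ have $N$ points, and let $y\in\mathcal C$. Let $O=A_my+\zeta$, where $\mathbb E[e^{u^T\zeta}\mid A_m]\le e^{\varrho|u|_2^2/2}$ for all $u$ and some $\varrho\ge1$. If $\hat y$ minimizes $|O-A_my'|_2$ over $y'\in\mathcal C$, then*
$$\mathbb E\|\hat y-y\|^2\le16K^2\varrho\log(eN)/m.$$

*Proof.* Fix $y'\in\mathcal C$, and put $v=y'-y$ and $\eta=1/(8K^2\varrho)$. The event $\hat y=y'$ implies $\zeta^TA_mv\ge|A_mv|_2^2/2$. By Chernoff's bound, its probability given $A_m$ is at most $\exp(-\eta|A_mv|_2^2)$.

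Suppose that $m\le D$. By Theorem 4 of Hoeffding (1963), a convex function of a sum sampled without replacement has expectation no larger than under sampling with replacement. Since $\eta v_l^2\le1/2$,
$$\mathbb Ee^{-\eta|A_mv|_2^2}\le\Big(\frac1D\sum_le^{-\eta v_l^2}\Big)^m\le\big(1-\eta\|v\|^2/2\big)^m\le e^{-\eta m\|v\|^2/2}.$$
For $m>D$ the final bound also holds, because $|A_mv|_2^2\ge\lfloor m/D\rfloor D\|v\|^2\ge m\|v\|^2/2$.

A union bound gives $\mathbb P(\|\hat y-y\|^2>x)\le1\wedge Ne^{-\eta mx/2}$. Integrate over $x>0$. ∎

The second lemma turns a sequence of such estimates into a Wasserstein bound.

**Lemma 11.** *Consider two joint laws of $(Y,O_1,O_2,O_4,\dots,O_M)$, under which $Y\in[-K,K]^D$ has distribution $Q$ and $Q'$, respectively. Suppose that $O_{m/2}$ is a fixed function of $O_m$. Suppose also that fixed functions $\hat y_m$ of $O_m$ satisfy $\mathbb E\|\hat y_m-Y\|^2\le b^2/m$ under both laws, where $b\ge K$. If $h_m$ is the Hellinger distance between the two laws of $O_m$, then*
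$$\overline W(Q,Q')\le5b\sum_{m}\frac{h_m}{\sqrt m}+\frac{2b}{\sqrt M}.$$

*Proof.* Let $\psi$ be 1-Lipschitz for $\|\cdot\|$ with $\psi(0)=0$. Set $\hat y_{1/2}=0$ and $V_m=\psi(\hat y_m)-\psi(\hat y_{m/2})$. Then
$$\psi(Y)=\sum_mV_m+\{\psi(Y)-\psi(\hat y_M)\}.$$
Under either law, the last term has mean at most $b/\sqrt M$ in absolute value.

The variable $V_m$ is a function of $O_m$, with $L^2$-norm at most $(1+\sqrt2)b/\sqrt m$ under either law. If $p,p'$ are the two densities of $O_m$, the Cauchy–Schwarz inequality gives
$$\Big|\int V_m(p-p')\Big|\le h_m\Big\{\int V_m^2(\sqrt p+\sqrt{p'})^2\Big\}^{1/2}\le\frac{5bh_m}{\sqrt m}.$$
Sum over $m$ and apply Kantorovich–Rubinstein duality. ∎

To prove Theorem 3, let $O_m=(A_m,A_mX+(\xi_1,\dots,\xi_m))$, using one permutation and one noise sequence for all $m$. Here $X$ is $Y$ plus Gaussian noise of level $\sigma$ or $\sigma'$. Then $h_m=H_m(P,P')$. Put $\Gamma=D\wedge\log(eN)$ and $\bar\sigma=\sigma\vee\sigma'$. We claim that there are estimates satisfying, under both laws,
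$$\mathbb E\|\hat y_m-Y\|^2\le C\Gamma\,(1/m+\bar\sigma^2/D).\tag{A.7}$$

If $\Gamma=\log(eN)$, use Lemma 10 conditionally on $Y$. No coordinate is read more than $\lceil m/D\rceil$ times, so the lemma applies with $\varrho=1+\bar\sigma^2\lceil m/D\rceil$.

If $\Gamma=D$, take $\hat y_m=0$ for $m<D$, with squared error at most $K^2$. For $m\ge D$, average the readings of each coordinate, with mean squared error at most $\bar\sigma^2+2D/m$. This proves (A.7).

Let $M$ be the largest $m\in\mathcal M$ such that $m=1$ or $m\bar\sigma^2\le D$. For $m\le M$, the right side of (A.7) is at most $C\Gamma/m$. By maximality, $1/M\le2(1/n\vee\bar\sigma^2/D)$. Lemma 11 with $b=C\sqrt\Gamma$ completes the proof. ∎

### A.4 Proof of Theorem 4

Take $f_0$ as in Step 4 of Section A.2, and work on the event (3.2). The triangle inequality, the Cauchy–Schwarz inequality and (A.6) give
$$\sum_m\frac{H_m(\hat P,P_{f_0,\sigma_*})}{\sqrt m}\le\Big\{J\sum_m\frac{H_m^2(\hat P,P_*)}m\Big\}^{1/2}+J\Delta(f_0)\le C\Big(Jr_n+\frac{\sigma_*}{\sqrt D}\Big).$$
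By (3.2), $\hat\sigma/\sqrt D$ obeys the same bound.

The distributions $\hat Q$ and $Q_{f_0}$ have at most $N=2(n+1)^d$ atoms in total, and $\log(eN)\le Cd\log n$. Theorem 3 is a deterministic inequality, so it applies to this pair. Since $\overline W(Q_{f_0},Q_*)\le\Delta(f_0)$ and $n^{-1/2}\le r_n$, we obtain (3.3).

For $f_*\in\mathcal G^D$, apply Lemma 1 with $\delta=n^{-1/(2+\gamma)}$. It gives $r_n^2\le C\delta^2(\log n)^3$. The conditions of the lemma fail only for $n$ below a constant, and then the zero generator gives this bound. The bounds in expectation follow because $\overline W(\hat Q,Q_*)\le2K$. ∎

### A.5 Proof of Theorem 5

Constants in this proof may depend on $d$, $\bar d$ and $D$. Put $\delta=n^{-a}$ and $S=\delta^{-\gamma}$. Then $S^{1-2/\bar d}=n\delta^2$. Also $a\gamma<1$, because $\gamma<\bar d$. We may assume that $n$ is large enough for Lemma 1, which supplies a feasible $f_0$ with $\Delta(f_0)\le C\delta$.

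Let $E_m=\mathbb E[\Lambda_m(\hat f,\hat\sigma)+\frac12H_m^2(\hat P,P_*)]$. On the constrained sieve, the weights (A.2) are at most $CS(\log n)^3$. Lemma 9(a) and $\mathbb ER\le0$ give
$$E_m\le CS(\log n)^3/n.\tag{A.8}$$

For $16m\sigma_*^2\le1$ we also use Lemma 9(c). This requires a $\chi^2$ bound for a smoothed empirical measure, in the spirit of Goldfeld et al. (2020). By (A.1), $[0,1]^d$ splits into at most $Cm^{\bar d/2}$ cubes on which every $f_{*l}$ oscillates by at most $m^{-1/2}$.

For a cube $G$ with $P_Z(G)>0$, let $\mathbb E_G$ refer to independent copies $X,X'$ whose latent variables are conditioned to lie in $G$. For a fixed mask $A$, we have $p_*(u)\ge P_Z(G)\,\mathbb E_G\phi(u-AX')$. Jensen's inequality and (A.4) then yield
$$n\,\mathbb E\chi^2\le\int\frac{\mathbb E\phi(u-AX)^2}{p_*(u)}\,du\le\sum_G\mathbb E_Ge^{|A(X-X')|_2^2}.$$
Here $|A(X-X')|_2^2\le2+2\sigma_*^2|A(\epsilon-\epsilon')|_2^2$. By convexity of the exponential, each summand is at most $e^2\,\mathbb Ee^{4m\sigma_*^2\xi_1^2}\le\sqrt2e^2$. Thus $E_m\le Cm^{\bar d/2}/n$. Combining this with (A.8), for these $m$ we have
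$$\frac{E_m}m\le\frac{C(\log n)^3}n\min\{m^{\bar d/2-1},S/m\}\le\frac{C(\log n)^3}nS^{1-2/\bar d}=C\delta^2(\log n)^3.$$

The remaining $m$ satisfy $\sum1/m\le32\sigma_*^2$. By (A.8), their total contribution is at most $C\sigma_*^2n^{a\gamma-1}(\log n)^3\le C\sigma_*^2/J$.

Compare the criterion at $(\hat f,\hat\sigma)$ and $(f_0,\sigma_*)$, and use (A.6). This shows that (3.2) holds in expectation with $\delta^2(\log n)^3$ in place of $r_n^2$. The argument of Section A.4 and Jensen's inequality finish the proof. ∎

### A.6 Proof of Theorem 6

Let $\tilde f(z)=\mathbb E[U\mid Z=z]$. By (3.4), we may choose a version with $|\tilde f_l|\le B$ and $\|\tilde f_l-f_{*l}\|_\infty\le1/n$. Given $Z$, the $U_l$ are independent and two-valued, so their law is determined by their means. The true mass function of $A_mU$ is therefore (3.5) with $f=\tilde f$.

The proofs of Theorems 2–4 used Gaussianity in three places, which we now replace.

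*Brackets.* Every factor in (3.5) lies in $[1/4,3/4]$. Replacing a network by a net element within $n^{-3}/2$ changes a factor by a ratio of at most $1+n^{-3}$. Since $m\le n$, we get $p_f^A\le e^{1/n}\bar p$, with the weights (A.2) less the term $\log|\mathcal S|$.

*Comparison point.* If $p,p'$ are laws on $\{-2B,2B\}$ with means $x,x'\in[-B,B]$, then
$$\sum p^2/p'=1+\frac{(x-x')^2}{4B^2-x'^2}\le e^{(x-x')^2}.$$
Taking products and using joint convexity gives (A.5) with $\tilde f$ in place of $f_*$. This replaces $\Delta(f_0)$ by at most $\Delta(f_0)+1/n$. Steps 2–4 of Section A.2 then give $\sum_mH_m^2/m\le CJr_n^2$ with probability at least $1-1/n$. Here $H_m$ is the Hellinger distance between the fitted and true laws of $(A_m,A_mU)$.

*Inversion.* Under the model for $\hat f$ or $f_0$, given $Y=y$, the variables $U_l-y_l$ are independent and centered, and lie in intervals of length $4B$. By Hoeffding's lemma, Lemma 10 applies with $\varrho=4B^2$ for $m\le D$. Lemma 11 then applies with $b=CB\sqrt{d\log n}$ and $M=\max\mathcal M\ge(n\wedge D)/2$.

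The conclusion follows as in Section A.4. ∎

### A.7 Proof of Theorem 7

We use two standard bounds (Tsybakov, 2009, Chapter 2).

- *Two points.* If two sample distributions are within $1/2$ in total variation, the minimax risk is at least a quarter of the distance between their targets.
- *Assouad's lemma.* If sample distributions are indexed by $\{0,1\}^N$ and neighbors are within $1/2$ in total variation, the minimax Hamming risk is at least $N/4$.

Write $\sigma=\sigma_*$. Fix a smooth $b:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Coordinates not specified below are set to zero.

**Part (i).** Write $t=t_*$ and $M=\lceil(n/\sigma^2)^{1/(2\beta_*+t)}\rceil+1$. Index the cells of side $1/M$ in the first $t$ latent variables by $\nu\in\{0,\dots,M-1\}^t$. Put $b_\nu(z)=\prod_{i\le t}b(Mz_i-\nu_i)$ and $\alpha'=\prod_{j>j_*}(\beta_j\wedge1)$.

We embed bumps in $\mathcal G$ as in the regression lower bound of Schmidt-Hieber (2020). The layers before $j_*$ pass on $z_1,\dots,z_t$. Layer $j_*$ computes $cM^{-\beta_{j_*}}\sum_\nu x_\nu b_\nu$ with $x_\nu\in\{0,1\}$. Each later layer $j$ applies $y\mapsto y^{\beta_j\wedge1}$. For a small $c\le1$, this shows that
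$$\tau\sum_\nu x_\nu b_\nu^{\alpha'}\in\mathcal G,\qquad\tau=c^{\alpha'}M^{-\beta_*}.$$

The latent variables are unobserved, so we use half of the coordinates to label the cells. Let $D'=\lfloor D/2\rfloor$. Choose labels $a_\nu\in\{0,1\}^{D'}$ such that, for all $\nu\ne\nu'$, at least $D'/8$ positions have $a_{\nu l}=1$ and $a_{\nu'l}=0$. Uniformly random labels fail with probability at most $M^{2t}e^{-D'/32}$, which is below one by the assumption on $D$. For $\omega=(\omega_\nu)$ with $\omega_\nu\in\{0,1\}^{D'}$, define
$$f_\omega=\tau\sum_\nu(a_\nu,\omega_\nu)\,b_\nu^{\alpha'}\in\mathcal G^D.$$

Suppose that $b_\nu(z)=1$, and let $h=|\omega_\nu-\omega'_\nu|_1\le D'$. If $z'$ lies in another cell, the labels give $|f_\omega(z)-f_{\omega'}(z')|_1\ge\tau D'/8$. If $z'$ lies in the same cell and $x=b_\nu^{\alpha'}(z')$, this distance is at least $\tau(1-x)D'/8+\tau xh$. In both cases it is at least $\tau h/8$.

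The set $\{b_\nu=1\}$ has probability at least $(3M)^{-t}$. Therefore
$$\overline W(Q_{f_\omega},Q_{f_{\omega'}})\ge\frac{\tau}{8D(3M)^t}\,|\omega-\omega'|_1.\tag{A.9}$$

If $\omega$ and $\omega'$ differ in one bit, the Kullback–Leibler divergence between the samples is at most $n\tau^2M^{-t}/(2\sigma^2)\le1/2$, even when the latent variables are revealed. By Pinsker's inequality, the total variation is at most $1/2$.

Replacing an estimator by its nearest $Q_{f_\omega}$ at most doubles its loss. Assouad's lemma with $N=D'M^t$ and (A.9) then give $\mathcal R_n\ge c\tau$. This proves (i).

For the other two parts, put $r=\lceil\beta_0\rceil$. Any $[0,1]$-valued function of one latent variable, with its first $r$ derivatives bounded by one, lies in $\mathcal G$. Indeed, layer 0 can compute it and the other layers can be identities.

**Part (ii).** We use moment matching, as in Wu and Yang (2020). Let $k=\lceil\log_2n\rceil+2$, and put
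$$\vartheta_e(x)=2\pi x+e\,k^{-1}\sin(2\pi kx),\qquad e\in\{0,1\}.$$
Let every coordinate of $f^{(e)}$ equal $\frac12+\tau\cos\vartheta_e(z_1)$, where $\tau=ck^{-r}\sigma/\sqrt D$. For small $c$, both generators lie in $\mathcal G^D$.

Since $\vartheta_e(x+1/k)=\vartheta_e(x)+2\pi/k$, we have $\int_0^1\cos(j\vartheta_e)=0$ for $0<j<k$. Hence the two variables $\cos\vartheta_e(Z_1)$ have the same first $k-1$ moments. On the other hand, $\int_0^1\cos(k\vartheta_0)=0$, while
$$\int_0^1\cos(k\vartheta_1)=-\int_0^1\sin(2\pi x)\sin(\sin2\pi x)\,dx$$
is a negative absolute constant. The Chebyshev polynomial $\cos\vartheta\mapsto\cos k\vartheta$ is $k^2$-Lipschitz on $[-1,1]$. The two targets are therefore at least $c\tau/k^2$ apart.

After centering and scaling, the mean of the coordinates of $X$ is the sufficient statistic $\theta\cos\vartheta_e(Z_1)+\xi_1$. Here $\xi_1$ is standard normal and $\theta=\tau\sqrt D/\sigma\le1/2$. Use the Hermite expansion
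$$\phi(u-\mu)=\phi(u)\sum_j\frac{\mu^j\mathrm{He}_j(u)}{j!},\qquad\int|\mathrm{He}_j|\,\phi\le\sqrt{j!}.$$
The terms with $j<k$ cancel, so the total variation for one observation is at most $\sum_{j\ge k}\theta^j\le1/(2n)$. The two-point bound proves (ii).

**Part (iii).** We use two cosets of a binary linear code. The code construction and the expansion over the dual code are standard in coding theory. Let $\kappa'=1\wedge\kappa/(4r)$, $k=\lceil\kappa'\log n\rceil$ and $p=\lfloor D/(dk)\rfloor\ge1$.

A Hamming ball of radius $k/20$ in $\mathbb F_2^k$ has at most $2^{0.29k}$ points. So every subspace of dimension at most $k/2$ is at distance more than $k/20$ from some vector. Starting from $\{0\}$ and adjoining such vectors, we obtain a subspace of dimension above $k/2$ whose nonzero words have weight above $k/20$. Call it $\mathcal B^\perp$. Its dual $\mathcal B$ has dimension below $k/2$, so some $v$ is at distance more than $k/20$ from $\mathcal B$.

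Let $M=|\mathcal B|$. For $e\in\{0,1\}$, list the coset $\mathcal B+ev$ as $y^e_0,\dots,y^e_{M-1}$. Form $dk$ blocks of $p$ coordinates, indexed by $i\le d$ and $j\le k$. On block $(i,j)$, let every coordinate of $f^{(e)}$ equal
$$\frac12+\tau\sum_{\nu=0}^{M-1}(-1)^{y^e_{\nu j}}\,b(Mz_i-\nu),\qquad\tau=\frac{\theta\sigma}{\sqrt p},$$
where $\theta\in(0,1)$ is a constant chosen below. Since $p\ge D/(2dk)$ and $M\le2^k$,
$$\tau M^r\le\theta\sqrt{2k}\,n^{-\kappa/2}\,2^rn^{\kappa/4}\le C_\kappa\theta.$$
Both generators thus lie in $\mathcal G^D$ when $\theta$ is small.

For each $i$, with probability at least $1/3$, one of the bumps equals one at $Z_i$. In that case $f^{(0)}(Z)$ differs from every value of $f^{(1)}$ by at least $\tau$ on more than $k/20$ of the blocks $(i,j)$. Hence
$$\overline W(Q_{f^{(0)}},Q_{f^{(1)}})\ge\frac{dkp\,\tau}{60D}\ge\frac\tau{120}\ge c_\kappa\theta\,\sigma\sqrt{\frac{d\log n}D}.\tag{A.10}$$

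It remains to bound the total variation. The standardized block means are sufficient, and they are independent across $i$. For one $i$ they have the form $(\mu(-1)^{y_j}+\xi_j)_{j\le k}$. Here $y$ is uniform on $\mathcal B+ev$. The variable $\mu\in[0,\theta]$ is independent of $y$ and has the same law for both values of $e$.

Condition on $\mu$ and put $\phi_\pm(u)=\{\phi(u-\mu)\pm\phi(u+\mu)\}/2$. Then $\int\phi_+=1$ and $\int|\phi_-|\le\mu$. Expanding $\prod_j\{\phi_+(u_j)+(-1)^{y_j}\phi_-(u_j)\}$ and averaging over the coset gives the density
$$\sum_{w\in\mathcal B^\perp}(-1)^{e\,w\cdot v}\prod_{j:w_j=0}\phi_+(u_j)\prod_{j:w_j=1}\phi_-(u_j).$$
The term $w=0$ does not depend on $e$. The total variation between the two densities is therefore at most $2^k\theta^{k/20}$.

Choose $\theta$ small enough that also $2\theta^{1/20}\le\exp(-3/\kappa')$. The last bound is then at most $n^{-3}$. Summing over $d\le n$ values of $i$ and $n$ observations gives total variation at most $1/n<1/2$. The two-point bound and (A.10) prove (iii). ∎
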